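# Robust Asynchronous Dilated Subgradient-Push: Minimax Optimal and Network-Independent Performance without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $F(z)=\sum_{i=1}^n f_i(z)$ over a directed network with asynchronous nodes, delays and lost messages, where node $i$ observes noisy subgradients of $f_i$. For strongly convex $f_i$ with Lipschitz gradients, Spiridonoff, Olshevsky and Paschalidis obtained a mean squared error whose leading term does not depend on the graph. We remove the smoothness assumption and require strong convexity only of $F$. After $k$ time slots, our method has error at most $\frac{1}{\mu^2k}\sum_i\sigma_i^2/p_i+O(k^{-4/3+\epsilon})$, uniformly over the function class. Here $\mu$ is the modulus of $F$, and $\sigma_i^2$ and $p_i$ are the noise variance and wake-up frequency of node $i$. The leading term is minimax optimal, including its constant, even among centralized methods. If $F$ is smooth, the same method has remainder $O(k^{-2+\epsilon})$. We also prove that the original gradient-push method does not satisfy the nonsmooth bound.

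## 1. Introduction

Many estimation and learning tasks involve data that are spread over a network and cannot be gathered at one site. A common model for them is

$$\min_{z\in\mathbb R^d}F(z):=\sum_{i=1}^n f_i(z),\tag{1}$$

where only node $i$ has access to $f_i$, through a noisy first-order oracle. The functions are often nondifferentiable, as with the hinge loss, the absolute loss and $\ell_1$ penalties.

We consider networks in which links are one-way, nodes sleep at irregular times, and messages arrive late or not at all. Our question is whether such a network can solve a nonsmooth problem as accurately as a single machine that receives all the samples.

### 1.1 Literature review

Our starting point is Theorem 15 of Spiridonoff et al. (2020). Suppose each $f_i$ is $\mu_i$-strongly convex with a Lipschitz gradient, and every node wakes at least once in $L_u$ slots. Their Robust Asynchronous Stochastic Gradient-Push (RASGP) then satisfies

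$$\mathbb E\|z_i(k)-z^*\|^2\le\frac{L_u\sum_j\sigma_j^2}{\mu^2k}+O(k^{-3/2}),\qquad \mu=\sum_j\mu_j,\tag{2}$$

where $z^*$ minimizes $F$. They close by asking whether the network dependence of subgradient bounds is a real obstacle or a weakness of the analysis.

Much of the later work keeps smoothness. Pu et al. (2022) determine the transient time of distributed stochastic gradient descent, Sun and Yuan (2026) give accelerated rates, and Zhu et al. (2023) treat asynchronous gradient tracking with packet losses. Tyurin and Richtárik (2023, 2024) study workers of unequal speeds and obtain time complexities up to constant or logarithmic factors.

For nonsmooth strongly convex functions, Vanli et al. (2014, Theorem 2) prove a mean squared error of order $1/k$. Their constant contains the spectral gap and the full second moment of the subgradients. Yuan et al. (2016) analyze mirror descent, and Wu et al. (2026) study last-iterate objective gaps. Scaman et al. (2018) and Lan et al. (2020) reduce the cost of communication in nonsmooth problems, but the Lipschitz constant remains in their leading terms. For deterministic convex problems, Olshevsky (2022) proves network independence with step-sizes $k^{-\beta}$, $1/2<\beta<1$, and shows that it can fail at the optimal value $\beta=1/2$.

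In the centralized setting, Duchi and Ruan (2021) and Davis et al. (2024) identify optimal limiting covariances for nonsmooth problems. These are limit theorems for a fixed problem with a smooth active manifold. We know of no earlier bound that has the exact variance constant uniformly over nonsmooth strongly convex functions on $\mathbb R^d$, even for $n=1$.

Our method borrows several ideas:

- Averaging is done by the robust push-sum protocol of Spiridonoff et al. (2020), which builds on Kempe et al. (2003) and Hadjicostis et al. (2016). Yadav and Salapaka (2007) combine averaging with max-consensus.
- Hiding communication behind mini-batches goes back to Dekel et al. (2012) and Tsianos and Rabbat (2016). Each node normalizes by its own sample count, as in Tyurin and Richtárik (2023).
- Changing the metric along observed subgradients is Shor's space dilation (Shor, 1985). Our determinant argument is of the kind used by Hazan et al. (2007).
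- We multiply two independent samples to remove a variance bias, as in Baird (1995), and we use expanding truncations (Chen, 2002).

### 1.2 Our contribution

We introduce *Robust Asynchronous Dilated Subgradient-Push* (RADSP). Assume that the $f_i$ are convex with polynomially growing subgradients and that $F$ is $\mu$-strongly convex. Theorem 3 shows that, for every $\epsilon>0$,

$$\mathbb E\|z_i(k)-z^*\|^2\le\frac1{\mu^2k}\sum_{j=1}^n\frac{\sigma_j^2}{p_j}+\frac{C}{k^{4/3-\epsilon}}.\tag{3}$$

One may always take $p_j=1/L_u$, which recovers the leading term of (2). The graph, the delays, the losses and the size of the subgradients affect only the second term. A single constant $C$ serves the whole class of problems.

If $\nabla F$ is Lipschitz, the remainder becomes $Ck^{-2+\epsilon}$ with no change to the algorithm. Our bound therefore also improves on (2) under the hypotheses of (2). That gain comes from mini-batching; the main work of this paper is the nonsmooth case.

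Two lower bounds complete the picture. Proposition 9 shows that no method has a smaller leading term. Proposition 10 shows that RASGP itself does not satisfy (3): without smoothness, its worst-case leading constant grows with the delay, even when there is no noise. So for strongly convex problems in fixed dimension, the network dependence is real for RASGP, but another algorithm removes it.

There are some caveats. Like RASGP, our method needs each node to know the slot index, its out-degree and $\mu/n$, and it sends messages of $O(d)$ numbers. Unlike RASGP, it stores $d\times d$ matrices and solves small quadratic problems. The constant $C$ depends on $d$ and on the network parameters, and our proof gives a very large value for it.

### 1.3 Organization of this paper

Section 2 describes how the nodes agree on subgradient estimates. Section 3 presents the update rule and proves the main theorem. Section 4 gives the lower bounds, one of which is proved in Appendix A. Section 5 concludes.

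### 1.4 Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_A^2=v^\top Av$ and $(t)_+=\max\{t,0\}$. The symbol $\preceq$ denotes the positive semidefinite order. Time is divided into slots $k=0,1,\dots$. In a slot where it is awake, a node may draw one sample, read its inbox and broadcast to its out-neighbors.

## 2. Common subgradient estimates under delays and link failures

In this section we reduce the network to a single oracle that answers with a lag. We use the network and noise model of Spiridonoff et al. (2020). The schedule of wake-ups, delays and losses is deterministic and unknown to the nodes.

**Assumption 1.** The directed graph is strongly connected and has no self-loops. Delays are at most $L_{\rm del}$. Each node wakes at least once in any $L_u$ consecutive slots. No link loses more than $L_f$ messages in a row, and each link delivers messages in order.

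Put $L_s=L_u(L_f+1)+L_{\rm del}+L_u-1$. In any window of $L_s$ slots, each link carries a message that is both sent and read within the window.

We also fix an integer $W$ and numbers $p_i>0$ such that node $i$ wakes at least $p_iW$ times in any $W$ consecutive slots. The choice $W=L_u$, $p_i=1/L_u$ is always valid. The algorithm does not use these numbers.

**Assumption 2.** A query of node $i$ at $z$ returns $g_i(z)+\varepsilon$, where $g_i$ is a fixed Borel selection of $\partial f_i$. The noise vectors of different queries are independent and satisfy $\mathbb E\varepsilon=0$, $\mathbb E\|\varepsilon\|^2\le\sigma_i^2$ and $\|\varepsilon\|\le b$.

**Assumption 3.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, $\|g_i(z)\|\le G(1+\|z\|)^\rho$ for some $G,\rho\ge0$, and $F$ is $\mu$-strongly convex.

Write $g=\sum_ig_i$ and $\bar\sigma^2=\sum_i\sigma_i^2/p_i$. Strong convexity gives

$$\langle g(z),z-z^*\rangle\ge\mu\|z-z^*\|^2.\tag{4}$$

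In particular, $\|z^*\|\le nG/\mu$.

Our averaging primitive is Robust Asynchronous Push-Sum (RAPS), Algorithm 1 of Spiridonoff et al. (2020). Each node shares a numerator and a weight equally among itself and its out-neighbors, and reports their ratio. We need only the following guarantee, applied to each coordinate.

**Theorem 1** (Spiridonoff et al., 2020, Theorems 6 and 14). *Under Assumption 1, there are $\delta>0$ and $\lambda\in(0,1)$, depending only on $n$ and $L_s$, with the following property. Start RAPS from $x(0)\in\mathbb R^n$, and let node $i$ add $\Delta_i(t)$ to its numerator in slot $t\ge1$, with $\Delta_i(t)=0$ if it is asleep. Then every node's ratio at time $k$ is within*

$$\delta\lambda^k\|x(0)\|_1+\delta\sum_{t=1}^{k-1}\lambda^{k-t}\|\Delta(t)\|_1$$

*of $\frac1n\mathbf 1^\top\big(x(0)+\sum_{t=1}^{k-1}\Delta(t)\big)$.*

We group the slots into rounds $m=1,2,\dots$. Round $m$ has two halves of $h_m$ slots each, where $h_m$ is the smallest factorial that is at least $\ln^2(m+2)$. Thus $h_m$ is nondecreasing, polylogarithmic in $m$, and eventually divisible by $W$. Put

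$$B_m=2h_m,\qquad k_m=B_1+\dots+B_m.$$

Each node holds an iterate $w_m$ and a query point $q_m$, starting from $w_1=q_1=q_2=0$.

> **Algorithm 1: RADSP at node $i$ in round $m$** (lines 2–4 are skipped for $m=1$)
>
> 1. At every wake-up, query the oracle at $q_m$. Record the mean of the answers in each half of the round, or zero if there are none.
> 2. During the first half, run a fresh copy of RAPS on the two means from round $m-1$, multiplied by $n/\mu$.
> 3. Form a triple from the two RAPS outputs and $w_{m-1}$. During the second half, keep and broadcast the lexicographically largest triple seen. Call the final triple $(\hat g'_{m-1},\hat g''_{m-1},w_{m-1})$.
> 4. Apply step $m-1$ of Algorithm 2 to this triple, obtaining $w_m$ and $q_{m+1}$.

Messages carry the index of their half-round, and outdated ones are ignored. A computation due at the end of a half-round is done first thing at the next wake-up. The estimate $z_i(k)$ is the latest $w_m$ that node $i$ has computed in line 4.

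For now we need only two properties of Algorithm 2, which is deterministic. It keeps $\|w_m\|,\|q_m\|\le\log_2m$, and it discards everything except its input whenever $m$ is a power of two.

Dividing the functions and the noise by $\mu$ leaves the algorithm unchanged. **In the proofs of Sections 2 and 3 we therefore take $\mu=1$.** Let $\mathcal F_m$ be generated by the noise of rounds $1,\dots,m-1$. The state of Algorithm 2 before step $m$, including $w_m$, $q_m$ and $q_{m+1}$, is $\mathcal F_m$-measurable.

**Lemma 2.** *There is an $m_0$, depending only on $n,d,W$ and the constants in Assumptions 1–3, such that all nodes hold the same variables in steps $m\ge m_0$. With $g_m=g(q_m)$,*

$$\|\hat g'_m-g_m-\varepsilon'_m\|\le m^{-4},\qquad\|\hat g''_m-g_m-\varepsilon''_m\|\le m^{-4}.$$

*Here $\varepsilon'_m$ and $\varepsilon''_m$ are independent of each other and of $\mathcal F_m$. Each has mean zero, norm at most $nb$, and second moment at most $\bar\sigma^2/h_m$.*

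*Proof.* Once $h_m\ge nL_s$, the largest triple reaches every node in line 3. From the next power of two on, all copies of Algorithm 2 have the same inputs and the same memory. They therefore produce the same iterates and query points.

At a common query point, the exact average sought in line 2 is $g_m+\varepsilon'_m$, where $\varepsilon'_m$ is the sum over nodes of their mean noise in the first half of round $m$. When $W$ divides $h_m$, node $i$ draws at least $p_ih_m$ samples in that half. This gives the variance bound. By Theorem 1, the averaging error is $O\big((\ln m)^\rho\lambda^{\ln^2m}\big)$, which is at most $m^{-4}$ for large $m$. The second half is treated in the same way. ∎

## 3. Robust Asynchronous Dilated Subgradient-Push (RADSP)

We first explain the idea. The second-order cost of a stochastic subgradient step is proportional to the noise variance plus $\|g_m\|^2$. For smooth $F$, the latter vanishes near the optimum. At a kink it does not, and it enters the leading term.

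The nodes can measure this cost, because $X=\sum\hat g'_m\hat g_m''^{\top}$ estimates $\sum g_mg_m^\top$ without a variance bias. They can also make use of it. The numbers $\langle g_m,q_m-z^*\rangle$ are nonnegative and have a small sum, so $z^*$ nearly solves the observable linear system

$$Xz=r,\qquad r=\sum\hat g'_m\langle\hat g''_m,q_m\rangle.$$

In the directions where $X$ is large, this system locates $z^*$ to much better than $k^{-1/2}$. We move the iterate toward its solution and shorten later steps in those directions. We call this a *dilation*. Dilations are safe only near $z^*$, so a short pilot run precedes them.

Steps are grouped into *epochs* $M\le m<2M$, where $M=2^j$. In epoch $j$ we use

$$\mathcal B=\{z:\|z\|\le j\},\qquad\Lambda=\big\lceil2^{\sqrt j}M^{2/3}\big\rceil.$$

An epoch consists of *descent phases* and at most one *pilot phase*. The first step of each phase is idle, because its query was issued by the previous phase.

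> **Algorithm 2: step $m$ of the update rule**, with $\hat g_m=(\hat g'_m+\hat g''_m)/2$
>
> 1. If $m=M$, abandon the current phase, set $H=I$ and open a descent phase.
> 2. *Idle step.* If $m$ is the first step of its phase, set $w_{m+1}=w_m$, $X=0$ and $r=0$.
> 3. *Descent step.* At any other step of a descent phase, let $A_m=k_m^2I+M^2(H-I)$ and set
> $$w_{m+1}=\arg\min_{z\in\mathcal B}\big\{2k_mB_m\langle\hat g_m,z\rangle+\|z-w_m\|_{A_m}^2\big\},$$
> $$X\leftarrow X+\hat g'_m\hat g_m''^{\top},\qquad r\leftarrow r+\hat g'_m\langle\hat g''_m,w_{m-1}\rangle.$$
> If $\operatorname{tr}(H^{-1}X)\ge\Lambda$, the phase ends. If it was the first phase of the epoch, the pilot phase follows. Otherwise a descent phase follows, after the *dilation*
> $$w_{m+1}\leftarrow\arg\min_{z\in\mathcal B}\Big\{\|z-w_{m+1}\|_{A_m}^2+\frac{M^2}{\Lambda^2}\|Xz-r\|^2\Big\},\qquad H\leftarrow H+\frac{X^\top X}{\Lambda^2}.$$
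> 4. *Pilot step.* At the $s$-th non-idle step of the pilot phase, set $w_{m+1}=w_m$ and let $c_{m+1}$ be the Euclidean projection of $c_m-\hat g_m/s$ onto $\mathcal B$. If $s=\Lambda$, project $w_{m+1}$ onto the ball of radius $M^{-1/3}$ around $c_{m+1}$; a descent phase follows.
> 5. If $m$ was not a pilot step, set $c_{m+1}=0$. Set $q_{m+2}=c_{m+1}$ if step $m+1$ belongs to a pilot phase, and $q_{m+2}=w_{m+1}$ otherwise.

Thus $q_m=w_{m-1}$ at descent steps and $q_m=c_{m-1}$ at pilot steps. As long as $H=I$, a descent step is a projected subgradient step with step-size $B_m/k_m$.

We can now state the main result.

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $\epsilon>0$. For every node $i$ and every $k\ge1$, RADSP satisfies*

$$\mathbb E\|z_i(k)-z^*\|^2\le\frac{\bar\sigma^2}{\mu^2k}+\frac C{k^{4/3-\epsilon}}.$$

*The constant $C$ depends only on $\epsilon,n,d,W$, the $p_i$, and the constants in Assumptions 1–3. If $\nabla F$ is $L$-Lipschitz, the last term can be replaced by $C/k^{2-\epsilon}$, where $C$ also depends on $L$.*

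The proof has two stages. We first obtain the rate $1/k$ up to logarithms on an event of high probability. We then use that bound to find the exact constant.

### 3.1 Preliminary estimates

Fix a final step $T$, and let $\eta=\min\{\epsilon,1/2\}/5$. Let $M_0$ be the power of two in $[T^\eta,2T^\eta)$, and put $M_1=M_0^4$. We consider only steps $M_0\le m<T$.

We write $a\lesssim a'$ if $a\le C(\ln T)^Ca'$ for a constant $C$ of the kind allowed in Theorem 3. We write $\tilde O(a')$ for a term whose absolute value is $\lesssim a'$. Throughout, $T$ exceeds a threshold of the same kind. In particular, $m_0\le M_0$, $M_1<T$, and $\mathcal B$ contains the unit ball around $z^*$. Since $j\ge\eta\log_2T$, the factor $2^{\sqrt j}$ dominates every fixed power of $\ln T$.

Define

$$v_m=w_m-z^*,\qquad u_m=q_m-z^*,\qquad\xi_m=\hat g_m-g_m.$$

On every sample path, $m\le k_{m-1}\le k_m\lesssim m$. Likewise $B_m$ and the norms of $v_m,u_m,g_m,\hat g'_m,\hat g''_m$ are all $\lesssim1$.

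Our first lemma says that dilations are rare.

**Lemma 4.** *Each epoch has $\tilde O(1)$ phases.*

*Proof.* At a dilation, $H\succeq I$ and the Cauchy–Schwarz inequality give

$$\Lambda\le\operatorname{tr}(H^{-1/2}XH^{-1/2})\le\sqrt d\,\|XH^{-1/2}\|_F.$$

Hence $\det H$ is multiplied by at least $1+\|XH^{-1/2}\|_F^2/\Lambda^2\ge1+1/d$. The values of $\|X\|_F$ at the dilations of an epoch add up to $\tilde O(M)$, so $\operatorname{tr}H\lesssim M^2$ throughout. Since $\det H\le(\operatorname{tr}H)^d$, there are $O(d^2\ln T)$ dilations. At most three phases of an epoch end without one. ∎

Next we control the noise. Let $\gamma_m=k_mB_m$ at a descent step, $\gamma_m=s$ at the $s$-th pilot step, and $\gamma_m=0$ at an idle step. This weight is $\mathcal F_m$-measurable.

**Lemma 5.** *There is an event $\mathcal E$ of probability at least $1-T^{-4}$ on which, for every interval $\mathcal I$ of steps within an epoch,*

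$$\Big|\sum_{m\in\mathcal I}\gamma_m\langle\xi_m,u_m\rangle\Big|\lesssim1+\Big(\sum_{m\in\mathcal I}\gamma_m^2\|u_m\|^2\Big)^{1/2},\tag{5}$$

$$\Big\|\sum_{m\in\mathcal I}\big(\hat g'_m\hat g_m''^{\top}-g_mg_m^\top\big)\Big\|_F\lesssim\sqrt M,\tag{6}$$

$$\Big\|\sum_{m\in\mathcal I}\hat g'_m\langle\hat g''_m-g_m,u_m\rangle\Big\|\lesssim1+\Big(\sum_{m\in\mathcal I}\|u_m\|^2\Big)^{1/2}.\tag{7}$$

*Proof.* Replace $\hat g'_m$ and $\hat g''_m$ by $g_m+\varepsilon'_m$ and $g_m+\varepsilon''_m$. By Lemma 2, this changes each sum by $\tilde O(1)$. Every coordinate of every summand is now a martingale difference $D_m$ with an $\mathcal F_m$-measurable bound $|D_m|\le a_m\le T^2$. In the three cases, $a_m$ is $\tilde O(\gamma_m\|u_m\|)$, $\tilde O(1)$ and $\tilde O(\|u_m\|)$.

For fixed $\mathcal I$ and $\theta>0$, Hoeffding's lemma gives

$$\mathbb E\exp\Big(\pm\theta\sum_{\mathcal I}D_m-\frac{\theta^2}2\sum_{\mathcal I}a_m^2\Big)\le1.$$

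So, except with probability $2T^{-8}$,

$$\Big|\sum_{\mathcal I}D_m\Big|\le\frac\theta2\sum_{\mathcal I}a_m^2+\frac{8\ln T}\theta.$$

Take a union bound over the $1+d+d^2$ coordinates, the at most $T^2$ intervals, and $\theta=2^{-l}$ with $0\le l\le3\log_2T+1$. Then choose $\theta$ within a factor of two of $(1+\sum_{\mathcal I}a_m^2)^{-1/2}$. ∎

The pilot finds a neighborhood of the optimum regardless of what happened before it.

**Lemma 6.** *On $\mathcal E$, every completed pilot phase ends with $\|c_{m+1}-z^*\|\le M^{-1/3}$.*

*Proof.* If $m$ is the $s$-th pilot step, let $\varphi_s=s^2\|c_{m+1}-z^*\|^2$, and put $\varphi_0=0$. We have $\|q_m-c_m\|\lesssim1/s$. Nonexpansiveness of the projection and (4) give

$$\varphi_s\le(s^2-2s)\|c_m-z^*\|^2-2s\langle\xi_m,u_m\rangle+\tilde O(1)\le\varphi_{s-1}-2s\langle\xi_m,u_m\rangle+\tilde O(1).$$

Let $\varphi^*=\max_{s\le\Lambda}\varphi_s$. For $s\ge3$ we have $s^2\|u_m\|^2\le9\varphi_{s-2}$, and for $s\le2$ this quantity is $\tilde O(1)$. Summing and applying (5) gives $\varphi^*\lesssim\Lambda+\sqrt{\Lambda\varphi^*}$, so $\varphi^*\lesssim\Lambda$. The final squared distance is therefore $\tilde O(1/\Lambda)$, which is at most $M^{-2/3}$. ∎

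We now introduce the potential

$$\Phi_m=k_{m-1}^2\|v_m\|^2+M^2v_m^\top(H-I)v_m,$$

where $M$ and $H$ are the values in force just after line 1 of step $m$. Note that $\|v_m\|^2\le\Phi_m/M^2$. At descent steps put $P_m=k_m^2A_m^{-1}$. Since $A_m\succeq k_m^2I$ and $A_m\succeq M^2H$,

$$P_m\preceq I,\qquad P_m\preceq(k_m/M)^2H^{-1}.\tag{8}$$

**Lemma 7.** *On $\mathcal E$, an idle or pilot step satisfies*

$$\Phi_{m+1}\le\Phi_m+2k_mB_m\|v_m\|^2.\tag{9}$$

*A descent step satisfies $\|u_m-v_m\|\lesssim1/M$ and*

$$\Phi_{m+1}\le\Phi_m+2\gamma_m\big(\|v_m\|^2-\langle\hat g_m,v_m\rangle\big)+B_m^2\|\hat g_m\|_{P_m}^2+J_m.\tag{10}$$

*Here $J_m=0$ if there is no dilation at step $m$. Otherwise, with $\mathcal I$ the descent steps of the phase that ends,*

$$0\le J_m\lesssim\frac{M^2}{\Lambda^2}\Big(1+\sum_{t\in\mathcal I}\langle g_t,u_t\rangle\Big)^2.\tag{11}$$

*Proof.* Resetting $H$ to $I$ cannot increase the potential. Neither can the projection that ends a pilot phase, because $H=I$ at that time and the ball contains $z^*$ by Lemma 6. Thus (9) follows from $k_m^2-k_{m-1}^2\le2k_mB_m$.

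A descent step projects $w_m-\gamma_mA_m^{-1}\hat g_m$ onto $\mathcal B$ in the $A_m$-norm. Call the result $\tilde w$. Then

$$\|\tilde w-z^*\|_{A_m}^2\le\|v_m\|_{A_m}^2-2\gamma_m\langle\hat g_m,v_m\rangle+B_m^2\|\hat g_m\|_{P_m}^2,$$

and $\|v_m\|_{A_m}^2\le\Phi_m+2\gamma_m\|v_m\|^2$. This proves (10) when there is no dilation. We also have

$$k_m\|\tilde w-w_m\|\le\|\tilde w-w_m\|_{A_m}\le B_m\|\hat g_m\|\lesssim1.$$

The step before a descent step is either idle or a descent step without dilation. Hence $\|u_m-v_m\|=\|w_{m-1}-w_m\|\lesssim1/M$.

A dilation minimizes over $\mathcal B$ a nonnegative quadratic with Hessian $2A^+$, where $A^+=A_m+M^2X^\top X/\Lambda^2$. Comparing its values at the minimizer and at $z^*\in\mathcal B$ gives

$$\Phi_{m+1}\le\|w_{m+1}-z^*\|_{A^+}^2\le\|\tilde w-z^*\|_{A_m}^2+J_m,\qquad J_m:=\frac{M^2}{\Lambda^2}\|r-Xz^*\|^2.$$

Finally,

$$r-Xz^*=\sum_{t\in\mathcal I}\hat g'_t\langle g_t,u_t\rangle+\sum_{t\in\mathcal I}\hat g'_t\langle\hat g''_t-g_t,u_t\rangle.$$

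By (4), $\langle g_t,u_t\rangle\ge\|u_t\|^2\ge0$. So the first sum has norm $\lesssim\sum_{\mathcal I}\langle g_t,u_t\rangle$, and by (7) the second has norm $\lesssim1+\sum_{\mathcal I}\langle g_t,u_t\rangle$. This proves (11). ∎

These estimates give the rate $1/k$ up to logarithms.

**Lemma 8.** *On $\mathcal E$, in every epoch with $M\ge M_1$, we have $\Phi_m\lesssim M$ and $J_m\lesssim\Lambda$.*

*Proof.* Let $S_m=\langle g_m,u_m\rangle-\|u_m\|^2\ge0$ at descent steps, and put $S_m=J_m=0$ at other steps. Replacing $v_m$ by $u_m$ in (10) costs $\tilde O(1)$. Since $2\gamma_m\ge M$, every descent step satisfies

$$\Phi_{m+1}+MS_m\le\Phi_m-2\gamma_m\langle\xi_m,u_m\rangle+J_m+\tilde O(1).\tag{12}$$

Split an epoch with $M\ge M_0$ into at most two segments. The first runs through the end of the pilot phase, or through the whole epoch if no pilot is completed. The second is the remainder. Dilations occur only in the second segment.

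For a segment that starts at step $a$, and for $m$ up to one past its last step, define

$$\Psi_m=\max_{a\le l\le m}\Big(\Phi_l+M\sum_{t=a}^{l-1}S_t\Big).$$

We sum (9) and (12) from step $a$, using three bounds.

- Descent steps $t<m$ have $\|u_t\|^2=\|v_{t-1}\|^2\le\Psi_m/M^2$. By (5) and Lemma 4, the noise terms add up to $\tilde O(1+\sqrt{M\Psi_m})$.
- There are $\tilde O(\Lambda)$ idle and pilot steps. They contribute $\tilde O(\Lambda\Psi_m/M)$.
- For a dilation at step $l<m$, the sum in (11) is at most $2\Psi_l/M+\tilde O(1)$. Hence
$$J_l\lesssim(M^2+\Psi_l^2)/\Lambda^2.\tag{13}$$

By Lemma 4 and $M^2/\Lambda^2\le M$, we obtain

$$\Psi_m\le\Phi_a+\tilde O\Big(M+\sqrt{M\Psi_m}+\frac\Lambda M\Psi_m+\frac{\Psi_{m-1}^2}{\Lambda^2}\Big).$$

We absorb the square root by the arithmetic–geometric mean inequality, and the next term by noting that $\tilde O(\Lambda/M)\to0$. This gives a deterministic $\ell\lesssim1$ such that

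$$\Psi_m\le\tfrac{11}{10}\Phi_a+\ell M+\ell\,\Psi_{m-1}^2/\Lambda^2,\tag{14}$$

where the last term is absent in the first segment.

We claim that $\Psi_m\le\bar\Psi:=\frac65\Phi_a+2\ell M$ in both segments. For the first, this is immediate from (14). The second starts with $H=I$ and, by Lemma 6, with $\|v_a\|\le2M^{-1/3}$. Thus $\bar\Psi\lesssim M^{4/3}$ and $\ell\bar\Psi/\Lambda^2\lesssim4^{-\sqrt j}$, so $\ell\bar\Psi/\Lambda^2\le1/12$ for large $T$. If $\Psi_{m-1}\le\bar\Psi$, then (14) gives

$$\Psi_m\le\tfrac{11}{10}\Phi_a+\ell M+\tfrac1{12}\bar\Psi\le\bar\Psi.$$

Since $\Psi_a=\Phi_a$, the claim follows by induction.

Combining the segments gives $\Phi_{2M}\le\frac32\Phi_M+5\ell M$, and therefore

$$\frac{\Phi_{2M}}{2M}\le\frac34\,\frac{\Phi_M}M+3\ell.$$

Initially $\Phi_{M_0}/M_0\lesssim M_0$. There are $3\log_2M_0$ epochs between $M_0$ and $M_1$, and $(3/4)^3<1/2$. Hence $\Phi_M\lesssim M$ for $M\ge M_1$. In those epochs the claim gives $\Psi_m\lesssim M$ in both segments, and (13) gives $J_m\lesssim M^2/\Lambda^2\le\Lambda$. ∎

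### 3.2 Proof of Theorem 3

We return to (10), this time keeping the constant in front of the noise. Work on $\mathcal E$ with $M_1\le m<T$, so that $\|v_m\|^2\lesssim1/M$ by Lemma 8.

The unprojected descent step has length $\tilde O(1/M)$, so it ends in $\mathcal B$ and the projection is inactive. Consequently, at a descent step $m$, the vector $u_m-v_m$ is zero if step $m-1$ was idle. Otherwise

$$2\gamma_m(u_m-v_m)=\beta_mP_{m-1}(g_{m-1}+\xi_{m-1}),\qquad\beta_m:=\frac{2k_mB_mB_{m-1}}{k_{m-1}}\lesssim1.\tag{15}$$

We have $\langle g_m,u_m\rangle\ge\|v_{m-1}\|^2$ by (4), and $P_m\preceq I$. So (10) implies

$$\begin{aligned}\Phi_{m+1}-\Phi_m\le{}&2\gamma_m\big(\|v_m\|^2-\|v_{m-1}\|^2\big)+2\gamma_m\langle g_m,u_m-v_m\rangle+B_m^2\|g_m\|_{P_m}^2\\&+\big\langle\xi_m,\,2B_m^2P_mg_m-2\gamma_mv_m\big\rangle+B_m^2\|\xi_m\|^2+J_m.\end{aligned}\tag{16}$$

Sum (16) over the descent steps $\mathcal I$ of one phase. Because $\gamma_m$ is nondecreasing on $\mathcal I$, the first terms add up to at most $2\gamma_l\|v_l\|^2\lesssim1$, where $l=\max\mathcal I$.

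After substituting (15), the terms that are quadratic in the subgradients add up to $\tilde O\big(\sum_{\mathcal I}\|g_m\|_{H^{-1}}^2\big)$, by (8) and the Cauchy–Schwarz inequality. The test in line 3 keeps $\operatorname{tr}(H^{-1}X)\le\Lambda+\tilde O(1)$. Hence (6) gives

$$\sum_{m\in\mathcal I}\|g_m\|_{H^{-1}}^2\le\operatorname{tr}(H^{-1}X)+\tilde O(\sqrt M)\lesssim\Lambda.\tag{17}$$

The terms that are linear in the noise add up to $\sum_{\mathcal I}\langle\xi_m,\zeta_m\rangle+\tilde O(1)$, where

$$\zeta_m=2B_m^2P_mg_m-2\gamma_mv_m+\beta_{m+1}P_mg_{m+1}.$$

The $\tilde O(1)$ accounts for the last term of $\zeta_l$, which does not occur in the sum. The vector $\zeta_m$ is $\mathcal F_m$-measurable, because $q_{m+1}$ is chosen before the samples of round $m$ are used. Put $\zeta_m=0$ at idle and pilot steps. By (9), each such step increases the potential by $\tilde O(1)$ at most.

Now sum over all phases and epochs, using Lemmas 4 and 8. On $\mathcal E$ we obtain

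$$k_{T-1}^2\|v_T\|^2\le\Phi_T\le Z+\tilde O(T^{4\eta}+R),\tag{18}$$

where $T^{4\eta}$ accounts for $\Phi_{M_1}$, and

$$Z=\sum_{m=M_1}^{T-1}\big(\langle\xi_m,\zeta_m\rangle+B_m^2\|\xi_m\|^2\big),\qquad R=2^{\sqrt{\log_2T}}\,T^{2/3}.$$

If $\nabla F$ is Lipschitz, then $\|g_m\|^2\le L^2\|v_{m-1}\|^2\lesssim1/M$ at descent steps, so the left side of (17) is $\tilde O(1)$. By (6), $\operatorname{tr}X\lesssim\sqrt M$ throughout the first phase of each epoch, and this is below $\Lambda$. These epochs therefore have one idle step, no pilot and no dilation. In this case (18) holds with $R=1$.

By Lemma 2, $\xi_m$ is within $m^{-4}$ of $(\varepsilon'_m+\varepsilon''_m)/2$. That vector is independent of $\mathcal F_m$, has mean zero, and has second moment at most $\bar\sigma^2/B_m$. Since $\|\zeta_m\|\lesssim m$ on every sample path,

$$\mathbb EZ\le\bar\sigma^2\sum_{m<T}B_m+\tilde O(1)=\bar\sigma^2k_{T-1}+\tilde O(1).$$

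Both $|Z|$ and $k_{T-1}^2\|v_T\|^2$ are $\tilde O(T^2)$ on every sample path, and $\mathbb P(\mathcal E^c)\le T^{-4}$. Taking expectations in (18) therefore gives

$$\mathbb E\|v_T\|^2\le\frac{\bar\sigma^2}{k_{T-1}}+\tilde O\Big(\frac{T^{4\eta}+R}{k_{T-1}^2}\Big).$$

For large $k$ we have $z_i(k)=w_T$, where $T\le k$ is determined by the schedule and $0\le k-k_{T-1}\lesssim1$. Since $4\eta<\epsilon$, both bounds follow for all $k$ above a constant. For smaller $k$ the iterates and $z^*$ are bounded, so it suffices to enlarge $C$. Undoing the normalization $\mu=1$ completes the proof. ∎

### 3.3 On the role of the dimension

The remainder has to depend on $d$. When the dimension may grow with $k$, the classical lower bounds for nonsmooth optimization force an error of order $G^2/(\mu^2k)$ even without noise (Nemirovski and Yudin, 1983). In our proof, the essential use of finite dimension is the determinant bound in Lemma 4.

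## 4. Lower bounds

### 4.1 The leading term is optimal

The next bound adapts the minimax estimate of a binomial parameter due to Hodges and Lehmann (1950).

**Proposition 9.** *Suppose $\rho\ge1$, $G\ge\max\{\mu/n,\max_i\sigma_i\}$ and $b\ge2\max_i\sigma_i$. Let node $i$ wake $N_i\ge1$ times before slot $k$. For every method, even one that sees all samples immediately, some instance satisfying Assumptions 2 and 3 makes its estimate $\hat z$ at time $k$ obey*

$$\mathbb E\|\hat z-z^*\|^2\ge\frac1{\mu^2}\sum_{i=1}^n\frac{\sigma_i^2}{(1+\sqrt{N_i})^2}.$$

*Proof.* Let $e$ be a unit vector and $f_i(z)=\frac\mu{2n}\|z\|^2-\theta_i\langle e,z\rangle$, where $\theta_i=\sigma_i(2\pi_i-1)$ and $\pi_i\in[0,1]$. Then $z^*=\mu^{-1}\sum_i\theta_ie$.

Let the oracle of node $i$ return $\frac\mu nz-Ye$, where $Y=\sigma_i$ with probability $\pi_i$ and $Y=-\sigma_i$ otherwise. The assumptions hold, and a query reveals only $Y$.

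Give the $\pi_i$ independent $\mathrm{Beta}(\sqrt{N_i}/2,\sqrt{N_i}/2)$ priors. The expected posterior variance of $\pi_i$ is $1/(4(1+\sqrt{N_i})^2)$. The posteriors are independent, so the Bayes risk for $z^*$ equals the stated bound. ∎

Suppose the schedule has period $W$ and node $i$ wakes exactly $p_iW$ times per period. Then the lower bound is $\bar\sigma^2/(\mu^2k)-O(k^{-3/2})$. Together with Theorem 3, this shows that the minimax risk over the nonsmooth class is

$$\frac{\bar\sigma^2}{\mu^2k}+O(k^{-4/3+\epsilon}).$$

### 4.2 RASGP does not attain it

Take $d=2$ and $\mu=1$ on the bidirectional cycle with four nodes. All nodes are always awake, no message is lost, every message has delay $D\ge1$, and **there is no noise**. Here Theorem 3 gives RADSP a squared error of $O(k^{-4/3+\epsilon})$.

Let $\mathcal C$ be the class of instances with $z^*=0$ in which each $f_i-\frac18\|\cdot\|^2$ is convex and $1$-Lipschitz. These instances meet every hypothesis of (2) except smoothness.

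**Proposition 10.** *Run RASGP on this network with its prescribed step-size $4/k$.*

*(a) If it starts at the origin, then $\limsup_{k\to\infty}\sup_{\mathcal C}k\|z_i(k)-z^*\|^2\ge D/72$.*

*(b) For every sequence $\epsilon_k\to0$, some instance in $\mathcal C$, started at the origin, has $k\|z_i(k)-z^*\|^2\ge\epsilon_k$ infinitely often.*

*(c) For $D=1$, there are an instance satisfying Assumption 3 and initial values for which $\liminf_{k\to\infty}k\|z_i(k)-z^*\|^2>0$.*

Part (a) shows that the worst-case leading constant of RASGP depends on the network. Part (b) rules out a polynomial improvement on $1/k$ even for a fixed instance. Part (c) shows that, when only $F$ is strongly convex, the leading term of (2) can be wrong for a fixed instance.

## 5. Conclusions

In fixed dimension, neither nonsmoothness nor an unreliable directed network changes the leading term of the minimax error for strongly convex problems. That term is determined by the modulus of $F$, the noise variances and the sampling rates.

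We do not know whether the exponent $4/3$ is optimal. It comes from balancing the cost $\Lambda$ of detecting large subgradients against the cost $M^2/\Lambda^2$ of a dilation, and a better estimate of $\sum g_mg_m^\top$ might raise it. It would also be useful to determine how the transient depends on the dimension and the network, and whether $O(d)$ memory suffices.

## Appendix A. Proof of Proposition 10

The examples use opposing local objectives to hold nodes apart at the scale of the step-size, a device also used by Olshevsky (2022). We turn this disagreement of order $1/k$ in one coordinate into an error of order $k^{-1/2}$ in the other. Notation in this appendix is local.

On our network, RASGP reads

$$x_i(k+1)=\tfrac13\tilde x_i(k)+\tfrac13\sum_{j\sim i}\tilde x_j(k-D),\qquad y(k+1)=\tfrac13y(k)+\tfrac23y(k-D).$$

Here $z_i=x_i/y$, $y(0)=1$, $\tilde x_i(0)=x_i(0)$, and $\tilde x_i(k)=x_i(k)-\frac4kg_i(z_i(k))$ for $k\ge1$. All variables vanish at negative times. By the renewal theorem, $y(k)\to3/(3+2D)$.

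Assign the signs $\chi=(1,1,-1,-1)$ around the cycle, so that each node has one neighbor of each sign. For a convex function $\phi$ with subgradient selection $(\phi_u,\phi_v)$, let

$$f_i(u,v)=\tfrac14\phi(u,\chi_iv),\qquad F(u,v)=\tfrac12\big(\phi(u,v)+\phi(u,-v)\big).$$

The form $z_i(k)=(u(k),\chi_iv(k))$ is preserved by the iteration. Incoming messages cancel in the second coordinate, so $V=yv$ satisfies

$$V(k+1)=\tfrac13\big(V(k)-\phi_v/k\big),\qquad k\ge1,\tag{19}$$

with subgradients evaluated at $(u(k),v(k))$. The average tracked in Theorem 1 is $(\bar u(k),0)$, where

$$\bar u(1)=u(0),\qquad\bar u(k+1)=\bar u(k)-\phi_u/k.\tag{20}$$

**Parts (a) and (b).** Choose $a_j>0$ with $\sum_ja_j\le1$, and even integers $T_j\ge D/a_j$. Put $s_j=\sqrt{a_jD/T_j}\le a_j$ and

$$\phi=\tfrac12(u^2+v^2)+\psi,\qquad\psi=-2v+\sum_j\Big(a_j\Big(v-\frac D{6T_j}\Big)-s_ju\Big)_+.$$

Select subgradients term by term. Then $-1\le\psi_u\le0$ and $-2\le\psi_v\le-1$. The linear terms cancel in $F$, and its other terms are nonnegative and vanish at the origin. So the instance lies in $\mathcal C$. Below, $C$ depends only on $D$.

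Equation (20) gives

$$k\bar u(k+1)=-\sum_{t=1}^k\big(\psi_u(u(t),v(t))+u(t)-\bar u(t)\big).\tag{21}$$

Let $Q_k=1+\max_{t\le k}(|u(t)|+|v(t)|)$. Theorem 1 gives $|u(k)-\bar u(k)|+|v(k)|\le CQ_{k-1}/k$. With (21), this yields $|u(k)|+|v(k)|\le1+CQ_{k-1}\ln(2k)/k$. Hence $Q_k\le C$ for all $k$, and

$$|u(k)-\bar u(k)|+|v(k)|\le C/k.\tag{22}$$

Now (19) gives $V(k+1)\ge\frac13V(k)+\frac1{3k}-C/k^2$, so $V(k)\ge\frac1{2k}-C/k^2$. By the limit of $y(k)$, we have $v(k)\ge D/(3k)$ beyond a threshold that depends only on $D$.

Take $T_j$ large in terms of $a_j$ and $D$, and suppose that $u(k)<s_j/6$ for all $k\in[T_j/2,T_j]$. For these $k$,

$$a_j\Big(v(k)-\frac D{6T_j}\Big)\ge\frac{s_j^2}6>s_ju(k),$$

so $\psi_u\le-s_j$. Then (21) and (22) give $u(T_j)\ge s_j/2-C(\ln T_j)/T_j>s_j/6$, a contradiction. Thus some $k\in[T_j/2,T_j]$ has $u(k)\ge s_j/6$, and so

$$k\,u(k)^2\ge a_jD/72.$$

For (a), use a single term with $a_1=1$ and let $T_1\to\infty$. For (b), take $a_j=2^{-j}$ and choose $T_j$ so large that also $\epsilon_k\le a_jD/72$ for all $k\ge T_j/2$.

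**Part (c).** Let $D=1$ and

$$\phi=\tfrac14u^2-v+\tfrac12(u^2-v)_++\big((-v)_+\big)^2.$$

This function is convex, and its subgradients grow linearly. We have $F=\frac12(u^2+v^2)+\frac14\max\{u^2,|v|\}$, which is $1$-strongly convex with minimizer $0$. In the region $v>u^2$, the gradient of $\phi$ is $(u/2,-1)$.

Start from $u(0)=\tau>0$ and $v(0)=1$. We first study the recursion that uses the gradient $(u/2,-1)$ everywhere, and then check that it stays in that region.

We have $\frac13\le y(k)\le1$ and $y(k+1)=1-\frac23y(k)$. Since $V(1)=1/3$, equation (19) gives $v(k)\ge1/(3k)$ for all $k\ge1$.

Put $U=yu$, with $\tilde U(0)=\tau$ and $\tilde U(k)=U(k)\big(1-\frac1{2ky(k)}\big)$ for $k\ge1$. Then

$$U(k+1)=\tfrac13\tilde U(k)+\tfrac23\tilde U(k-1),\qquad\bar u(k)=U(k)+\tfrac23\tilde U(k-1).$$

Direct calculation gives $U(2)=\frac{11}{18}\tau$ and $U(3)=\frac{41}{1512}\tau$. Since $2ky(k)>1$ for $k\ge2$, both $U(k)$ and $\tilde U(k)$ are positive for all $k\ge2$. Hence $\omega(k):=U(k)/\bar u(k)$ lies in $(0,1)$ for $k\ge3$.

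The last display and (20) now give $\omega(k+1)=1-\frac23\omega(k)+O(1/k)$. Comparing with the recursion for $y$ shows that $\omega(k)-y(k)=O(1/k)$. Therefore $u(k)=\bar u(k)(1+O(1/k))$, and

$$\bar u(k+1)=\bar u(k)\Big(1-\frac1{2k}+O(k^{-2})\Big).$$

It follows that $\sqrt k\,u(k)$ converges to a positive limit.

The sequence $u(k)$ is proportional to $\tau$. For small $\tau$ we thus have $u(k)^2<1/(3k)\le v(k)$ for all $k\ge1$. The recursion then stays in the region $v>u^2$ and coincides with RASGP, which proves (c). ∎
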